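# Cooperative Inverse Reinforcement Learning Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative inverse reinforcement learning (CIRL) models value alignment as a game in which a human knows the reward function and a robot does not. The game reduces to a POMDP, and this has been taken to mean that it is exponentially easier than general decentralized control. We show that the saving disappears for the standard reward model. With linear rewards, a uniform prior and explicitly listed states, computing the optimal value is NEXP-complete, just as it is for Dec-POMDPs. This holds even for a single demonstration in a deterministic MDP, where learning from an expert takes randomized polynomial time. With stochastic transitions, it is NEXP-hard to tell whether the robot can be perfectly helpful or is almost useless, even if the human's preference is a single number. Near-optimal robot policies of polynomial size always exist if and only if NEXP ⊆ P/poly.

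## 1 Introduction

"*We have thus divided our problem into two parts. The child programme and the education process. These two remain very closely connected.*" With these words Turing (1950) proposed to design a learning machine together with a way of teaching it. Inverse reinforcement learning (IRL) separates the two parts (Ng and Russell, 2000; Abbeel and Ng, 2004). It fixes the teacher, an expert who ignores the learner, and optimizes only the learner. Hadfield-Menell et al. (2016) joined the parts again. In their CIRL games, also called assistance games, a human **H** and a robot **R** maximize a common reward whose parameter $\theta$ is known only to **H**.

What does this joint optimization cost? Planning for two cooperating agents with private information, the Dec-POMDP problem, is NEXP-complete (Bernstein et al., 2002). In CIRL the only private information is $\theta$. Hadfield-Menell et al. used this to reduce the game to a *coordination POMDP* with hidden state $(s,\theta)$, and concluded that CIRL is exponentially easier.

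The saving is real when the possible reward functions are listed one by one. In practice they are parametrized. The experiments of the original paper, for example, use linear rewards with $\theta$ uniform on $[-1,1]^d$. An ordinary POMDP with such a hidden state can still be solved in polynomial space. An action of the coordination POMDP, however, is an entire function of $\theta$. We show that no better reduction removes this cost, unless PSPACE = NEXP.

**Optimal teaching is as hard as decentralized control.** Linear CIRL is NEXP-complete (Theorem 1), so it unconditionally has no polynomial-time algorithm. Hardness holds in the simplest apprenticeship setting: **H** demonstrates a deterministic task once, and **R** then performs that task with one extra binary decision. The proof rests on a description of optimal teaching in such games. When the stakes of the extra decision are small, the best robot makes its response as sensitive as possible to changes in the demonstration.

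**Approximation does not help.** With stochastic transitions, it is NEXP-hard to distinguish games in which **R** can be as useful as if it knew $\theta$ from games in which it can deliver only a vanishing fraction of that benefit (Theorem 2). This remains true when $\theta$ is one number, as in the paperclips-and-staples example of the original paper (Theorem 3).

**Good assistants need not be small.** Unless NEXP ⊆ P/poly, there are games with a perfect assistant in which every polynomial-size assistant is almost useless (Theorem 4). This limits what a policy network can represent, however it is trained.

## 2 Related Work

Three lines of work are relevant: algorithms for assistance games, the complexity of team decisions, and teaching.

**Assistance games.** Malik et al. (2018) remove the enumeration of human decision rules from the Bellman update, for an explicit list of rewards. Lazarski and Fisac (2026) identify games that one round of pragmatic–pedagogic best response solves optimally. The closest lower bound is due to Ananthakrishnan et al. (2026). For one-round games with explicitly listed preferences, they show by reduction from maximum coverage that $1-1/e$ is the best efficient approximation ratio unless RP = NP. Fern et al. (2014) prove PSPACE-completeness when the human's policy is fixed. Laidlaw et al. (2025) handle very large parameter spaces by training against a fixed human model. We know of no earlier NEXP lower bound for CIRL.

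**Complexity of team decisions.** Finite-horizon POMDPs are PSPACE-complete (Papadimitriou and Tsitsiklis, 1987; see Mundhenk et al., 2000, for succinct versions). The coordination POMDP comes from Nayyar et al. (2013). NEXP-hardness proofs for teams typically use several players who know different things (Peterson et al., 2001; Bernstein et al., 2002). In CIRL, **H** knows everything that **R** knows.

NP-hard problems often become NEXP-hard when their input is given by a circuit (Papadimitriou and Yannakakis, 1986), so hardness for circuit-defined priors would be expected. Our games have explicit tables and a fixed prior with independent coordinates. Independence is a real obstacle: it reduces the power of two-prover games from NEXP to AM (Aaronson et al., 2014). We overcome it by passing the proof of a probabilistically checkable proof system (Ben-Sasson and Viola, 2014) through a chain of one-bit changes.

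We borrow two gadgets. In the first, one player names a variable of a hidden clause and the other gives its value (compare Koller and Megiddo, 1992; Zhang et al., 2022). The second is the iterated tent map, as used for neural networks by Telgarsky (2016).

**Teaching.** People demonstrate differently when they intend to teach (Ho et al., 2016). Work on teaching IRL agents usually fixes the learner, whereas we optimize both sides. The optimal convention in our example below is the parity embedding of steganography (Anderson and Petitcolas, 1998).

## 3 The Complexity of Linear CIRL

This section defines the games, describes optimal teaching by demonstration, and states the hardness results. All proofs are in the appendix.

### 3.1 Formulation

**Definition 1.** A *linear game* consists of:

- a finite set of states, an initial state, and a horizon $T$ written in unary;
- legal actions for **H** and **R** in each state;
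- a table of rational transition probabilities;
- a table of rational features $\phi(s,a^{\mathbf H},a^{\mathbf R})\in\mathbb Q^d$.

The parameter $\theta$ is uniform on $[-1,1]^d$ and is seen only by **H**. The players maximize the expected sum of the rewards $\theta\cdot\phi$. Both see all states and actions, and **R** does not see rewards. A *scalar game* is the same, except that $\theta$ is uniform on $[0,1]$ and each reward is $\theta p+(1-\theta)q$ for tabulated rationals $p,q$. We write $n$ for the bit length of a game.

All our games are turn-based, and a player can only wait when it is not that player's turn.

For a robot policy $\pi$, let $V(\pi)$ be the expected reward when **H** best responds. The value of an optimal policy pair is $V^*=\max_\pi V(\pi)$. Fixing a policy's coin flips in the best way never lowers $V$, so we consider only deterministic $\pi$. Let $V^{\rm full}$ be the optimal value when **R** also sees $\theta$. The *regret* of $\pi$ is $V^{\rm full}-V(\pi)$.

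**Definition 2.** A *demonstration game* is a deterministic linear game with two phases. First **H** acts alone in an MDP while **R** watches. Then **R** acts alone in a second MDP, from a fixed start state.

A demonstration therefore affects deployment only through the information it carries.

### 3.2 Structural Results for Teaching by Demonstration

**Example.** Suppose **H** does $r$ chores. In chore $j$ she picks $a_j\in\{\pm1\}$ and earns $a_j\theta_j$. Then **R** picks $a_0\in\{\pm1\}$ and earns $a_0\theta_0$. An expert demonstration says nothing about $\theta_0$, so IRL has regret $1/2$.

Now let **R** play $a_0=a_1a_2\cdots a_r$. If doing every chore well would produce the wrong $a_0$, then **H** either accepts this or spoils the chore she cares least about. The regret is $\mathbb E\min_{0\le j\le r}|\theta_j|=1/(r+2)$. This is optimal. Under any policy, doing every chore well produces the wrong $a_0$ half of the time, independently of the magnitudes $|\theta_j|$, and the loss is then at least $2\min_{0\le j\le r}|\theta_j|$.

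Parity works because every change to the demonstration changes the response. This principle extends as follows. Suppose **H** makes a sequence of independent choices. Choice $i$ has $k_i\ge2$ options, and every option has its own feature. Let $K=\sum_i k_i$, let $M$ be the set of demonstrations, and let $X(m)$ be the reward of $m\in M$. Suppose **R**'s response to $m$ earns $\eta\cdot\psi(m)$, where $\eta$ consists of further coordinates of $\theta$. Define
$$\operatorname{Sens}(\psi)=\sum_i k_i\,\mathbb E\,\|\psi(m)-\psi(m^{(i)})\|_2^2 .$$
Here $m$ is uniform, and $m^{(i)}$ replaces its $i$-th option by a uniformly random different one.

**Lemma 1.** *If $\|\psi(m)\|_1\le B\le1$ for all $m$, then*
$$\left|\,\mathbb E\max_m\big[X(m)+\eta\cdot\psi(m)\big]-\sum_i\frac{k_i-1}{k_i+1}-\frac{\operatorname{Sens}(\psi)}{24}\,\right|\le3K^2B^3 .$$

**Remark 1.** For a binary response with fixed features, maximizing sensitivity is a maximum-cut problem on the exponentially large graph of demonstrations. Optimal teaching can thus be a code in which similar demonstrations have opposite meanings.

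### 3.3 Apprenticeship Learning Is NEXP-Complete

Two standard facts provide the comparison.

**Proposition 1.**

*(a) In a demonstration game with features in $[-1,1]$, an $\varepsilon$-optimal response to an expert demonstration can be computed in randomized time $\operatorname{poly}(n,1/\varepsilon)$.*

*(b) The value of a POMDP with unary horizon can be computed in polynomial space. This holds even if its states, actions and observations are bit strings and its dynamics and rewards are given by randomized circuits.*

Optimizing the teacher together with the learner changes the complexity class.

**Theorem 1.** *Given a linear game and rationals $v$ and $\varepsilon>0$, it is NEXP-complete to distinguish $V^*\ge v+\varepsilon$ from $V^*\le v$. The problem remains NEXP-hard for demonstration games in which:*

- *every decision is binary;*
- *features lie in $[-1,1]$ and $\varepsilon\ge1/\operatorname{poly}(n)$;*
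- ***R**'s MDP is **H**'s MDP followed by one more decision.*

Together with Proposition 1(b), this gives the following.

**Corollary 1.** *Unless PSPACE = NEXP, no polynomial-time reduction maps linear games to the POMDPs of Proposition 1(b) while preserving value to inverse-polynomial accuracy.*

The coordination POMDP does not contradict this, because its actions are not short bit strings.

**Remark 2.** Theorem 1 does not need a perfectly rational human. Suppose **H** samples a demonstration with probability proportional to $\exp(\beta\cdot\text{total reward})$. She loses at most $\beta^{-1}\ln|M|$, so hardness persists for a polynomially large $\beta$.

### 3.4 Approximate Assistance

One might settle for a robot that provides some fraction of the possible benefit. Suppose **R** has an idle action. Let $V^{\rm idle}$ be the value of always idling, and suppose $V^{\rm full}>V^{\rm idle}$. The *share* of a policy $\pi$ is
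$$\frac{V(\pi)-V^{\rm idle}}{V^{\rm full}-V^{\rm idle}} .$$
Share 1 means zero regret, and share 0 means that **H** does as well alone.

**Theorem 2.** *Fix $k$. It is NEXP-hard to distinguish linear games in which some policy has share $1$ from those in which every policy has share at most $n^{-k}$. This holds with features in $[-1,1]$ and $V^{\rm full}-V^{\rm idle}\ge1/\operatorname{poly}(n)$.*

In particular, it is NEXP-hard to approximate the optimal regret within any factor. High-dimensional preferences are not needed.

**Theorem 3.** *The same distinction is NEXP-hard for scalar games with $V^{\rm full}-V^{\rm idle}\ge2^{-\operatorname{poly}(n)}$.*

**Remark 3.** The small stakes in Theorem 3 are necessary unless PSPACE = NEXP. For bounded rewards and inverse-polynomial accuracy, a scalar $\theta$ can be rounded to polynomially many values. Decision rules are then short, and Proposition 1(b) applies to the coordination POMDP.

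## 4 The Size of Near-Optimal Assistants

The results so far concern finding a good policy. One could still hope that a good policy fits in a network of moderate size, to be found by long training. Call the *size* of a policy the size of the smallest Boolean circuit that maps histories to its actions.

**Theorem 4.**

*(a) If NEXP ⊆ P/poly, then every linear game has a policy $\pi$ of size $\operatorname{poly}(n,\log(1/\varepsilon))$ with $V(\pi)\ge V^*-\varepsilon$.*

*(b) If NEXP ⊄ P/poly, then for every $k$ there are infinitely many linear games in which some policy has share $1$, but every policy of size at most $n^k$ has share at most $n^{-k}$. In these games $V^{\rm full}-V^{\rm idle}\ge1/\operatorname{poly}(n)$.*

The hypothesis of (b) is widely believed. It follows, for example, from NP ⊄ P/poly. The conclusion holds even though **H** knows the robot's policy and has unlimited computing power.

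## 5 Conclusion and Future Work

Giving all private information to the human does not make cooperative planning easier in the worst case. For linear rewards, learning from an expert demonstration takes randomized polynomial time, POMDP planning takes polynomial space, and joint optimization of teacher and learner is NEXP-complete. General efficiency guarantees for CIRL must therefore use more than its information structure. They might restrict the teaching conventions, or give the human a channel wide enough to state her preferences.

These results are worst-case, and they concern near-optimal pairs rather than arbitrary equilibria. Our gaps are large relative to the robot's contribution in Theorem 2, but only inverse-polynomial relative to the total reward. We leave open whether approximation to within a constant fraction of the total reward range is NEXP-hard under the uniform prior.

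## 6 Appendix: Proofs

We use three published results.

**Fact A** (Ben-Sasson and Viola, 2014). For every $\mathcal L\in$ NEXP, a polynomial-time algorithm maps an input $x$ to a 3CNF $\Phi$ in $t$ variables and maps $q_1,\dots,q_t:\{0,1\}^r\to\{0,1\}^r$. Each output bit of each $q_i$ is a constant, an input bit, or a negated input bit. If $x\in\mathcal L$, some $P:\{0,1\}^r\to\{0,1\}$ satisfies $\Phi(P(q_1z),\dots,P(q_tz))$ for all $z$. If $x\notin\mathcal L$, every $P$ satisfies it for at most half of all $z$.

**Fact B** (Impagliazzo et al., 2002). NEXP ⊆ P/poly if and only if NEXP = MA.

**Fact C** (Impagliazzo et al., 2002; Williams, 2013). If NEXP ⊆ P/poly, then for every exponential-time verifier, every input that has a witness has one that is the truth table of a polynomial-size circuit.

### 6.1 Upper Bounds

**Proof of Proposition 1.** (a) Ties between paths with different feature counts have probability zero. We take other ties to be broken independently of $\theta$. The posterior is then uniform on the polytope of parameters for which the observed path is optimal. Almost surely this polytope is full-dimensional. Its facets have polynomial bit length, and dynamic programming gives a separation oracle.

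We can therefore round the polytope (Grötschel et al., 1988), sample from it (Dyer et al., 1991), and estimate its mean to within $\varepsilon/(2Td)$ per coordinate. Planning for that estimate loses at most $\varepsilon$.

(b) Traverse the tree of histories depth first, maximizing over actions and summing over observations. Recompute each unnormalized expected reward by enumerating the circuits' random bits. ∎

**Membership in Theorem 1.** Guess $\pi$ as a table over the $2^{\operatorname{poly}(n)}$ histories. For each $\theta$, backward induction on histories gives **H**'s best value. This value is $\Lambda$-Lipschitz in $\theta$ in the sup norm, where $\Lambda=1+T\max\|\phi\|_1$. Averaging it over a grid of mesh at most $\varepsilon/(4\Lambda)$ gives, in exponential time, an estimate $\hat V(\pi)$ within $\varepsilon/4$ of $V(\pi)$. Accept if $\hat V(\pi)\ge v+\varepsilon/2$. ∎

### 6.2 A Hard Problem with Local Structure

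A game with polynomially many states can remember only logarithmically many bits. We need a hard problem whose constraints can be checked with that much memory.

**Definition 3.** A *cube system* has unknown tables $f_1,\dots,f_N:\mathbb F_2^r\to\{0,1\}$ and two kinds of constraints.

- A *guarded clause* is a disjunction of at most three literals $f_u(z)$ or $\neg f_u(z)$, all at the same point $z$. It must hold for all $z$ in a subcube, called its *guard*.
- A *blindness constraint* requires $f_u(z)=f_u(z+e_j)$ for all $z$. We say $u$ is *blind at* $j$. Each table has at most one such constraint.

The *window* $W_u$ consists of the blind coordinate of $u$, if any, and all coordinates fixed by the guards of clauses that mention $u$. For an assignment $f$, let $\operatorname{cost}(f)$ be the sum, over constraints, of the probability that a uniform $z$ violates the constraint.

**Lemma 2.** *For every $\mathcal L\in$ NEXP, a polynomial-time algorithm maps $x$ to a cube system with $|W_u|=O(\log|x|)$ for all $u$, and a number $\rho\in[1/\operatorname{poly}(|x|),1]$. If $x\in\mathcal L$, some assignment has cost $0$. Otherwise every assignment has cost at least $\rho$.*

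**Proof.** We first allow a third kind of constraint. A *wire* requires $f_u(Az)=f_v(A'z)$ for all $z\in Z_\ell$. Here $A,A'$ are invertible affine maps and $Z_\ell=\{z:z_1=\dots=z_\ell=0\}$. Its cost is the probability that a uniform $z\in\mathbb F_2^r$ lies in $Z_\ell$ and violates the equality.

*Step 1: a system with wires.* Apply Fact A. Each $q_i$ is affine over $\mathbb F_2$. Let $D_i$ be its image and $U_i$ the kernel of its linear part. Renumber so that $|D_1|\le\dots\le|D_t|$. Introduce tables $f_1,\dots,f_t$, intended to equal $P\circ q_i$, with these constraints:

1. The clauses of $\Phi(f_1(z),\dots,f_t(z))$, for all $z$.
2. For each $i$ and each $y$ in a basis of $U_i$, the wire $f_i(z)=f_i(z+y)$, for all $z$.
3. For each $i<j$ with $|D_i\cap D_j|=2^{-\ell}|D_j|$ and $2^\ell\le4t^2$, a wire $f_i(Az)=f_j(A'z)$ on $Z_\ell$. We choose $A'$ to map $Z_\ell$ onto $q_j^{-1}(D_i\cap D_j)$, and $A$ so that $q_iA=q_jA'$ on $Z_\ell$.

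The maps in item 3 exist and can be found by linear algebra. The set $q_j^{-1}(D_i\cap D_j)$ is an affine subspace of codimension $\ell$, which gives $A'$. Choose affine coordinates $Z_\ell\cong(D_i\cap D_j)\times U_j$ in which $q_jA'$ is the first projection. Let $\varsigma$ be an affine right inverse of $q_i$ on $D_i$. Since $\dim U_j\le\dim U_i$, there is a linear injection $\iota:U_j\to U_i$. Put $A(y,y')=\varsigma(y)+\iota(y')$, and extend this injection to an affine bijection.

If $x\in\mathcal L$, the intended tables have cost $0$. Now suppose $x\notin\mathcal L$, and let $f$ have cost $c$. Let $F_i(y)$ be the majority value of $f_i$ on $q_i^{-1}(y)$. For uniform $z$ and uniform $y\in U_i$,
$$\beta_i:=\Pr[f_i(z)\ne F_i(q_iz)]\le\Pr[f_i(z)\ne f_i(z+y)],$$
because $\min(p,1-p)\le2p(1-p)$. Walk from $z$ to $z+y$ along basis vectors. Every point on the walk is uniform, so $\beta_i$ is at most the cost of the wires for $i$ in item 2.

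Define $P(y)=F_i(y)$ for the least $i$ with $y\in D_i$, and $P(y)=0$ if there is none. For $i<j$, consider the event
$$q_jz\in D_i\quad\text{and}\quad F_i(q_jz)\ne F_j(q_jz).$$
If the pair has no wire, this event has probability below $1/(4t^2)$. If it has a wire, substitute $z=A'z'$. The probability is then at most $\beta_i+\beta_j$ plus the cost of that wire, which is at most $c$. Hence
$$\Pr[f_j(z)\ne P(q_jz)]\le c+(t-1)\Big(c+\frac1{4t^2}\Big)\le tc+\frac1{4t}.$$
Sum over $j$ and add the cost of item 1. It follows that $P$ fails $\Phi$ with probability at most $(t^2+1)c+1/4$. By Fact A, $c\ge\rho:=1/(8t^2)$.

*Step 2: removing wires.* A guarded equality between two tables is a pair of guarded clauses. By Gaussian elimination, every invertible affine map is a product of $O(r^2)$ *gates*, each of the form $z\mapsto z+e_j$ or $z\mapsto z+z_ie_j$ with $i\neq j$.

To enforce $g'(z)=g(Gz)$ for a gate $G$ that changes coordinate $j$, add two tables $h_0,h_1$, both blind at $j$. For $b\in\{0,1\}$ require
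$$h_b(z)=g(z)\ \text{ when }z_j=b,\qquad g'(z)=h_b(z)\ \text{ when }(Gz)_j=b .$$
Each condition is a disjoint union of at most two subcubes on coordinates $i,j$.

If $g'=g\circ G$, these constraints are met by letting $h_b(z)$ be the value of $g$ at $z$ with $z_j$ set to $b$. Conversely, suppose $g'(z)\ne g(Gz)$, and put $b=(Gz)_j$. Then one of the equalities in
$$g'(z)=h_b(z)=h_b(Gz)=g(Gz)$$
fails. Since $G$ is a bijection, $\Pr[g'(z)\ne g(Gz)]$ is at most the cost of the new constraints.

For a wire with $A=G_1\cdots G_s$, add a table $g_0$ equal to $f_u$ everywhere. Add tables $g_1,\dots,g_s$ with $g_i=g_{i-1}\circ G_i$ enforced as above, so that $g_s$ represents $f_u\circ A$. Do the same for $f_v\circ A'$, and require the two final tables to agree on $Z_\ell$.

By a union bound, the cost of the wire is at most the cost of its replacement. A satisfied wire extends to a replacement of cost $0$. The original tables have empty windows, and each new window has at most $\ell+3=O(\log t)$ coordinates. ∎

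### 6.3 Demonstration Games

**Proof of Lemma 1.** Let $m^*$ maximize $X$. It is independent of $\eta$, so
$$\mathbb E[X(m^*)+\eta\cdot\psi(m^*)]=\sum_i\frac{k_i-1}{k_i+1}.$$
Let $\Gamma\in[0,2B]$ be the gain from choosing the best demonstration overall instead of $m^*$.

Let $m^i$ be $m^*$ with the runner-up option in choice $i$. Put $G_i=X(m^*)-X(m^i)$ and $\Delta_i=\eta\cdot(\psi(m^i)-\psi(m^*))$. We compare $\Gamma$ with $\Gamma'=\sum_i(\Delta_i-G_i)_+$.

Call an option *close* if it is not the best in its choice but its weight is within $2B$ of the best. Let $C$ count the close options. Only a demonstration that differs from $m^*$ in close options can beat $m^*$. Hence $\Gamma=\Gamma'$ when $C\le1$. When $C\ge2$, we have $|\Gamma-\Gamma'|\le2BC\le2BC(C-1)$.

Two given options are both close with probability at most $B^2$. To see this, condition on all other weights, which confines each of the two weights to an interval of length $2B$. Thus $\mathbb E|\Gamma-\Gamma'|\le2K^2B^3$.

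Ranks are independent of order statistics. So $G_i$ is independent of $(m^*,m^i,\eta)$, and $(m^*,m^i)$ is distributed as $(m,m^{(i)})$. For $0\le g\le2$ we have $\Pr[G_i>g]=(1-g/2)^{k_i}$, which gives
$$k_ig/2-k_i^2g^2/8\le\Pr[G_i\le g]\le k_ig/2 .$$
Integrate over $0\le g\le(\Delta_i)_+\le2B$. This shows that $\mathbb E(\Delta_i-G_i)_+$ is within $k_i^2B^3/3$ of $\frac{k_i}{4}\mathbb E(\Delta_i)_+^2$. The coordinates of $\eta$ are independent and symmetric with variance $1/3$, so
$$\mathbb E(\Delta_i)_+^2=\tfrac16\,\mathbb E\|\psi(m)-\psi(m^{(i)})\|_2^2 .$$
Summing over $i$ proves the lemma. ∎

Next let **R** make the same sequence of choices as **H**, with the same features, followed by a decision whose reward lies in $[-2B,2B]$. Say that a policy *replays* $m$ if it answers the demonstration $m$ by making the choices $m$.

**Lemma 3.** *If $B\le1/(12K)$, some optimal policy replays every demonstration.*

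**Proof.** Suppose $\pi$ fails to replay exactly the demonstrations in $S\subseteq M$. Let $\pi'$ agree with $\pi$ outside $S$ and replay those in $S$, with any final decision. Let $G=\min_iG_i$. Then $G$ is independent of $m^*$ and $\Pr[G\le g]\le Kg/2$, so $\mathbb EG\ge1/K$.

If $m^*\in S$, then **H** earns at most $2X(m^*)-G+2B$ under $\pi$ and at least $2X(m^*)-2B$ under $\pi'$. She gains at least $G-4B$.

If $m^*\notin S$, she can lose only if her best demonstration $m$ under $\pi$ lies in $S$. This requires $X(m)\ge X(m^*)-4B$, and the loss is at most $4B$. For fixed $m$, the requirement puts every option of $m$ within $4B$ of the best. Its probability is therefore at most
$$\prod_i\Big(\frac1{k_i}+2B\Big)\le\frac{e^{2BK}}{|M|}\le\frac2{|M|}.$$
Altogether,
$$V(\pi')-V(\pi)\ge\frac{|S|}{|M|}\Big(\frac1K-4B-8B\Big)\ge0.\qquad∎$$

**Hardness in Theorem 1.** Take the cube system of Lemma 2.

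*Step 1: a quadratic objective.* Repeat literals so that each clause has three slots, and let $s(z)$ count the true slots. Give each clause a helper table $y$ and, inside its guard, the penalty
$$(s(z)-1-y(z))\,(s(z)-2-y(z)).$$
This is nonnegative. It is at least $2$ if $s=0$, and it vanishes for a suitable $y\in\{0,1\}$ if $s\ge1$. Give each blindness constraint the penalty $(f_u(z)-f_u(z+e_j))^2$.

Let $\mathcal E$ be the sum of the expected penalties. Then $\min\mathcal E=0$ if $x\in\mathcal L$, and $\min\mathcal E\ge\rho$ otherwise.

Write $\sigma_u=(-1)^{f_u}$ for all tables, including helpers. For each clause, add one more table *pinned* to $\sigma=+1$, and multiply the linear terms of that clause's penalty by it. Both new tables of a clause receive the coordinates of its guard as their window. Now
$$\mathcal E=\mathcal E_0+\sum_\lambda J_\lambda\,\mathbb E_z\big[\mathbf 1_{C_\lambda}(z)\,\sigma_{u_\lambda}(z)\,\sigma_{v_\lambda}(z)\big]-\frac12\sum_{u\text{ blind at }j}\mathbb E_z\big[\sigma_u(z)\,\sigma_u(z+e_j)\big].\tag{1}$$
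Here $\lambda$ ranges over polynomially many terms, $u_\lambda\ne v_\lambda$, and the $J_\lambda$ are bounded rationals. The subcube $C_\lambda$ fixes only coordinates in $W_{u_\lambda}\cap W_{v_\lambda}$. Add unconstrained tables so that the total number $N$ is a power of two.

*Step 2: the game.* **H** chooses a table $u$, by $\log_2N$ binary steps, and then chooses $z_1,\dots,z_r$. Every option has its own feature, so $K=N+2r$. The state records the step, $u$, the bits chosen so far in $W_u$, and the parity of all bits of $z$ chosen so far. There are polynomially many states.

Write $|z|\in\mathbb F_2$ for the parity of $z$. Introduce further features with unit vectors $\mathbf e_{\lambda,b}$ and $\mathbf e'_{u,b}$ for $b\in\mathbb F_2$. Define vectors $w(u,z)$ by adding the following contributions.

- For each $\lambda$ with $z\in C_\lambda$, add $(N-1)J_\lambda\,\mathbf e_{\lambda,|z|}$ to $w(u_\lambda,z)$, and add $\mathbf e_{\lambda,|z|}$ to $w(v_\lambda,z)$.
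- If $u$ is blind at $j$, add $\mathbf e'_{u,|z|+z_j}$ to $w(u,z)$, multiplied by $1$ if $z_j=0$ and by $-N/2$ if $z_j=1$.

The final state determines $w(u,z)$. Flipping a bit of $z$ changes $|z|$, and it changes $|z|+z_j$ unless the flipped bit is $j$. Therefore, for $u\ne v$,
$$\langle w(u,z),w(v,z)\rangle=(N-1)\sum_{\lambda:\{u_\lambda,v_\lambda\}=\{u,v\}}J_\lambda\mathbf 1_{C_\lambda}(z),\tag{2}$$
and for every $u$ and $i$,
$$\langle w(u,z),w(u,z+e_i)\rangle=\begin{cases}-N/2&\text{if }u\text{ is blind at }i,\\0&\text{otherwise.}\end{cases}\tag{3}$$

Let $\bar w=\max(1,\max\|w\|_1)$, $\delta=\rho/(100K^2\bar w^3)$ and $B=\delta\bar w$. In deployment, **R** goes through the same MDP and reaches the end state of some $(u,z)$. It then chooses a sign $\sigma$ and collects the features $2\delta\sigma w(u,z)$. For a pinned table, both actions give $\sigma=+1$.

*Step 3: the value.* Since $B\le1/(12K)$, Lemma 3 lets us consider only replaying policies. Such a policy is exactly an assignment $\sigma$. Under it, the demonstration $m=(u,z)$ earns $2[X(m)+\eta\cdot\psi(m)]$, where $\psi(u,z)=\delta\sigma_u(z)w(u,z)$.

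Expand the squares in the definition of sensitivity:
$$\operatorname{Sens}(\psi)=2K\,\mathbb E\|\psi\|_2^2-\frac4{N-1}\sum_{\{u,v\}}\mathbb E_z\langle\psi(u,z),\psi(v,z)\rangle-\frac4N\sum_{u,i}\mathbb E_z\langle\psi(u,z),\psi(u,z+e_i)\rangle .$$
By (1), (2) and (3), this equals $\delta^2\big[2K\,\mathbb E\|w\|_2^2-4(\mathcal E-\mathcal E_0)\big]$. Lemma 1 then gives
$$\Big|V(\sigma)-\Big(v_0-\frac{\delta^2}3\,\mathcal E(\sigma)\Big)\Big|\le6K^2B^3=0.06\,\rho\delta^2,$$
where
$$v_0=2\Big(\frac{N-1}{N+1}+\frac r3\Big)+\frac{\delta^2}{12}\big(2K\,\mathbb E\|w\|_2^2+4\mathcal E_0\big).$$
The number $v_0$ is computable in polynomial time, because $w$ depends only on the final state.

If $x\in\mathcal L$, then $V^*\ge v_0-0.06\rho\delta^2$. Otherwise $V^*\le v_0-0.27\rho\delta^2$. Take $v=v_0-0.27\rho\delta^2$ and $\varepsilon=\rho\delta^2/5$. ∎

### 6.4 Approximate Assistance

Take the cube system of Lemma 2, with $N$ tables. Repeat clauses until their number is a power of two, $Q=2^p$. This does not decrease any cost.

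A *chore* with weight $\omega$ lets **H** pick $a\in\{\pm1\}$ and pays $a\omega$. She is *honest* if $a=\operatorname{sign}\omega$. A *block* consists of $r+p$ chores. The signs she picks in a block spell a point $z\in\mathbb F_2^r$ and a clause $\kappa$.

A *round* on a block has four steps.

1. **H** names a table $u$.
2. **H** does the chores for $z$, skipping the blind coordinate of $u$ if there is one.
3. **R** answers a bit $y$, or idles.
4. **H** does the skipped chore and then the chores for $\kappa$.

The round *succeeds* if **R** answered, $\kappa$ mentions $u$, and one of two conditions holds: $z$ is outside the guard of $\kappa$, or setting $f_u(z)=y$ makes a literal of $\kappa$ true. Success depends only on $u$, $y$, $\kappa$ and the bits of $z$ in $W_u$. Polynomially many states therefore suffice.

The *chore game* has $I$ rounds, and each round has its own $L$ blocks. At the start of a round, nature publicly picks one of these blocks uniformly at random. If all rounds succeed, **H** does a final *prize* chore. Its weight $\omega_1$ is uniform on $[-\delta,\delta]$. The other chores, called *ordinary*, have weights $\omega_2,\dots,\omega_d$.

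Put $\mu=\rho/(2Q)$ and $I=\lceil2|x|/\mu\rceil$. Choose a polynomial $L$ with $IN^Ie^{-L\mu^2/2}\le e^{-|x|}$.

Fix a robot policy, a history before some round, and nature's pick. The robot's answers in that round define an assignment $f$, with idling read as $0$. We say the policy *induces* $f$. An induced assignment satisfies every blindness constraint, since **R** answers before the skipped chore.

**Lemma 4.** *Suppose the signs of $\omega_1,\dots,\omega_d$ are independent and uniform. Let $\zeta=\Pr[\,|\omega_j|\le\delta\text{ for some }j\ge2\,]$. Then $V^{\rm full}-V^{\rm idle}=\delta/2$, and:*

*(a) if some assignment has cost $0$, some policy has share $1$;*

*(b) if every assignment induced by $\pi$ has cost at least $\rho/2$, then $\pi$ has share at most $4e^{-|x|}+2\zeta$.*

**Proof.** Let $Y$ be the sum of $|\omega_j|$ over the ordinary chores in the blocks nature picks. Then $V^{\rm idle}=\mathbb EY$. An informed robot can make every honest round succeed, so $V^{\rm full}=\mathbb EY+\delta/2$.

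(a) Let **R** answer from the assignment of cost $0$. In each round **H** is honest. She names a table with a true literal in $\kappa$, or any table of $\kappa$ if $z$ is outside the guard. Every round succeeds.

(b) The total reward never exceeds $Y+\delta$. A dishonest chore with $|\omega_j|>\delta$ costs more than the prize. So, for any human policy, the expected reward is at most
$$\mathbb EY+\delta\big(\Pr[\text{every round is honest and succeeds}]+\zeta\big).$$

Call a block *bad* for $f$ if the true signs of its weights spell a pair $(z,\kappa)$ such that $f$ violates $\kappa$ at $z$. An honest round fails on a block that is bad for the induced assignment. For a fixed $f$ as in the hypothesis, a block is bad with probability at least $\operatorname{cost}(f)/Q\ge\mu$.

Consider round $i$. Condition on nature's earlier picks and on the signs of all weights belonging to earlier rounds. If **H** has been honest, the history is determined by the sequence of tables she has named. There are at most $N^I$ such sequences.

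Each sequence induces an assignment for each of the $L$ blocks of round $i$. These blocks are bad independently, each with probability at least $\mu$. Let $A_i$ be the event that, for every sequence, at least $\mu L/2$ blocks are bad. By Hoeffding's inequality and a union bound, $A_i$ fails with probability at most $N^Ie^{-L\mu^2/2}$.

Nature's pick in round $i$ is independent of the weights and of the past. So on $A_i$, after honest earlier rounds, round $i$ is honest and successful with conditional probability at most $1-\mu/2$. By induction on $i$,
$$\Pr[\text{every round is honest and succeeds}]\le(1-\mu/2)^I+IN^Ie^{-L\mu^2/2}\le2e^{-|x|}.$$
Dividing the gain over $\mathbb EY$ by $\delta/2$ gives the claim. ∎

**Proof of Theorem 2.** Set $\omega_1=\delta\theta_1$ and $\omega_j=\theta_j$ for $j\ge2$. Then $\zeta\le d\delta$. The choice of an inverse-polynomial $\delta$ affects $n$ by at most a logarithmic factor. We can therefore choose it so that $4e^{-|x|}+2d\delta\le n^{-k}$ for all large $|x|$. Lemmas 2 and 4 complete the proof. ∎

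**Proof of Theorem 3.** Define $t_1=2\theta-1$ and $t_{j+1}=1-2|t_j|$. The map $t\mapsto1-2|t|$ sends each half of $[-1,1]$ affinely onto the whole interval. Hence each $t_j$ is uniform on $[-1,1]$, and the signs of $t_1,\dots,t_d$ are independent and uniform.

Let $c_j=4^{1-j}$. We build states $g_j^+$ and $g_j^-$ from which **R** never moves again. Their optimal values will have the form $h_j(\theta)\pm c_jt_j$.

- State $g_1^\pm$ pays $\pm t_1$ and ends the game. Thus $h_1=0$.
- At $g_{j+1}^-$, **H** chooses between $g_j^+$ and $g_j^-$. The value is $h_j+c_j|t_j|$.
- State $g_{j+1}^+$ pays $c_j/2$ and moves to $g_j^+$ or $g_j^-$ by a fair coin. The value is $h_j+c_j/2$.

The last two values differ by $c_j(1/2-|t_j|)=2c_{j+1}t_{j+1}$, so we take $h_{j+1}$ to be their average. All rewards are affine in $\theta$, as a scalar game requires.

Now modify the chore game. Every play has $D=I(r+p)$ ordinary chores, and we remove their rewards. Suppose the $i$-th of them is chore $j$, done with sign $a$. The game then jumps to $g_j^{a}$ with probability $1/(D+2-i)$, and otherwise continues. The prize chore pays $a\delta t_1$.

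Each of the $D$ positions is the jump point with probability $1/(D+1)$, and no jump occurs with the same probability. Until a jump, histories are those of the chore game. After a jump, **H** plays optimally alone.

The expected reward of a policy pair is therefore $1/(D+1)$ times its reward in the chore game with weights
$$\omega_1=\delta t_1,\qquad \omega_j=c_jt_j\quad(j\ge2),$$
plus a contribution from the functions $h_j$. That contribution depends only on $\theta$ and nature's picks, so shares are the same in both games.

Finally, $\zeta\le d\,4^d\delta$. Take $\delta=2^{-|x|}4^{-d}/d$ and apply Lemmas 2 and 4. ∎

### 6.5 The Size of Near-Optimal Assistants

**Proof of Theorem 4.** (a) Consider the verifier that, given a game, $\varepsilon$ and $v$, accepts the table of $\pi$ when the estimate $\hat V(\pi)$ of Section 6.1 is at least $v$. Let $v$ be the largest multiple of $\varepsilon/4$ for which some table is accepted. By Fact C, some accepted $\pi$ has size $\operatorname{poly}(n,\log(1/\varepsilon))$. It satisfies $V(\pi)\ge V^*-3\varepsilon/4$.

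(b) Fix $k$ and an NEXP-complete language $\mathcal L$, and consider the games that the proof of Theorem 2 builds from inputs $x\in\mathcal L$. Each has a policy of share $1$. Suppose all but finitely many also have a policy of size at most $n^k$ and share above $n^{-k}$.

By Lemma 4(b), such a policy induces an assignment of cost below $\rho/2$. Hardwiring the earlier history and nature's pick gives a polynomial-size circuit for that assignment.

This yields an MA protocol for $\mathcal L$. Merlin sends a circuit for an assignment. Arthur estimates its cost to within $\rho/8$ by sampling, and accepts if the estimate is below $3\rho/4$. For $x\notin\mathcal L$, every assignment has cost at least $\rho$, so Arthur rejects with high probability. Thus NEXP = MA, and Fact B gives NEXP ⊆ P/poly, contrary to the hypothesis. ∎
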